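\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{{\rm VaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{{\cal G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Convexity of large risks for well-conditioned ``nonlinear'' covariance matrices, and its breakdown at lognormal tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider assets whose losses are increasing functions of correlated Gaussian variables. We prove that the Value-at-Risk is a convex, hence subadditive, function of the portfolio weights above a confidence level that \emph{does not depend on the number of assets}. Short positions are allowed. We assume that the spectrum of the Gaussian correlation matrix is bounded above and away from zero, and that the marginals are uniformly smooth, with tails at least as fat as Gaussian ones. The marginals may be of Weibull type, with exponents that vary between assets and between the two tails. Alternatively, they may be symmetric and no fatter than a lognormal law of small volatility. The proof uses the Gaussian isoperimetric inequality and a Cram\'er--Rao bound on the surface of equal loss. It does not give a numerical value for the level. The lognormal scale is the true boundary for symmetric marginals: with lognormal tails of large volatility, or with Student tails, convexity fails at arbitrarily high confidence levels in a well-conditioned market of three assets. Neither spectral bound can be dropped.
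\end{abstract}

\section{Introduction}

Mean-variance theory is tractable because its measure of risk is convex. Merging two portfolios cannot create risk, and a local optimum is a global one. For fat tails, however, the variance says little about large losses.

Sornette, Simonetti and Andersen [1999] showed this in a model in which each return is mapped onto a Gaussian variable, and dependence is described by the covariance matrix $V$ of these variables. They called $V$ the nonlinear covariance matrix; the construction is now known as the Gaussian copula. For Weibull marginals they computed the cumulants of a portfolio and found that lowering the variance can raise the large risks. They left open the treatment of correlated assets with unequal exponents and asymmetric tails. Tail asymptotics for this model were developed by Malevergne and Sornette [2004].

A portfolio theory of large risks needs a replacement for the convexity of the variance. The direct measure of a large risk is a high quantile of the loss, the Value-at-Risk (VaR), and it is not convex in general [Artzner et al., 1999]. The positive results known to us are of two kinds.

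The first kind relies on a special structure. Convexity holds at all levels above the median for elliptical laws [Embrechts et al., 2002] and for independent symmetric stable laws of index at least one (see [Ibragimov, 2009]). It also holds for centrally symmetric log-concave laws and certain other symmetric convex measures [Meyer and Reisner, 1991; Lagoa et al., 2005; Bobkov, 2010]. None of these results covers a large market of stretched exponential assets, even independent ones.

The second kind fixes the assets and then moves far into the tail. Dan\'{\i}elsson et al.\ [2013] obtain subadditivity in this sense for a given pair of regularly varying risks. Gach and Hochgerner [2026] study the asymptotic shape of the quantiles of long lognormal portfolios. In stochastic programming, the subject is called eventual convexity [Henrion and Strugarek, 2008; van Ackooij and Malick, 2019].

For a diversified portfolio, the order of these limits matters. At a given confidence level, its loss may come from many small moves, from one large move, or from a competition between the two. An asymptotic result for fixed assets sees only the last regime to appear. We prove convexity above one level that serves for all numbers of assets and all weights, and therefore across all these regimes. We also find that the result separates stretched exponentials from power laws, the two usual descriptions of fat tails.

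Section 2 defines the model and states the theorems. Section 3 proves convexity, with two estimates deferred to the appendices. Section 4 draws the consequences for portfolio optimization, section 5 constructs the counterexamples, and section 6 concludes.

\section{Non-linear mapping and main results}

\subsection{The model}

Let $Y=(Y_1,\dots,Y_N)$ be a centered Gaussian vector with unit variances and covariance matrix $V$. The loss on one unit of asset $i$ is
\[
X_i=\mu_i+\chi_i f_i(Y_i),
\]
where $f_i$ is increasing, and $\mu_i\in\R$ and $\chi_i>0$ are arbitrary. For $w\in\R^N$, put
\[
\VaR_\eps(w)=\inf\{t:\ \Prob(w\cdot X>t)\le\eps\}.
\]
The conditioning of $V$ is measured by a number $\kappa\ge1$ such that
\begin{equation}\label{cond}
\kappa^{-1}I\le V\le\kappa I .
\end{equation}

\subsection{The marginal distributions}

Normalize each map by $f(0)=0$ and $f'(0)=1$, and define its growth rate
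\[
\theta(y)=\frac{f'(y)}{\sqrt{1+f(y)^2}} .
\]
We call $f$ \emph{$K$-regular}, where $K\ge1$, if it is of class $C^3$ and, on the whole line,
\begin{equation}\label{reg}
f'\ge \frac1K,\quad |f(y)|\le K|y|f'(y),\quad \theta\le K,\quad |f''|\le K\theta f',\quad |f'''|\le Kf'.
\end{equation}
The first condition makes the tails at least Gaussian, and the fourth is of von Mises type. We consider two classes of $K$-regular maps.
\begin{itemize}
\item[(A)] \emph{Weibull type:} $\theta(y)\le K/(1+|y|)$ for all $y$.
\item[(B)] \emph{Symmetric, up to lognormal:} $f$ is odd, and $\theta(y)\le\theta_0$ for $|y|\ge y_0$.
\end{itemize}

For example, take a normalized $C^3$ map with $f'>0$ that equals $\pm a_\pm|y|^{2/c_\pm}$ for large $\pm y$, where $0<c_\pm\le2$. It belongs to class (A) for some $K$, and its two tails have Weibull exponents $c_+$ and $c_-$. The maps $y(1+y^2)^{1/c-1/2}$ with $c_0\le c\le2$ belong to class (A) with $K$ depending only on $c_0$. They are linear for small returns and a power for large ones, which is the shape measured on currencies by Sornette et al.\ [1999]. The pure power ${\rm sign}(y)|y|^{2/c}$ with $c<2$ has an infinite density at the origin and is covered only after such a smoothing.

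The maps $a^{-1}\sinh(ay)$ have lognormal tails of volatility $a$. They are $1$-regular for $a\le1$, and they satisfy (B) for some $y_0$ if moreover $a<\theta_0$.

\subsection{Statement of the results}

\begin{theorem}\label{main}
For all $K,\kappa\ge1$ there is $\theta_0=\theta_0(K,\kappa)>0$, and for every $y_0>0$ there is $\eps_0=\eps_0(K,\kappa,y_0)>0$, with the following property. Let $N$ be arbitrary and let $V$ satisfy (\ref{cond}). Let $f_1,\dots,f_N$ be $K$-regular maps that all satisfy (A) or all satisfy (B). Then, for every $0<\eps\le\eps_0$, the function $\VaR_\eps$ is convex on $\R^N$.

At each $w\ne0$, its Hessian is strictly positive in every direction not parallel to $w$. In case (A), $\eps_0$ depends only on $K$ and $\kappa$.
\end{theorem}

\begin{theorem}\label{fail}
(a) Let $f$ be odd and of class $C^2$, with $f'>0$ and $\E f(Y_1)^2<\infty$. Suppose that, for some $K$ and all large $y$,
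\begin{equation}\label{heavy}
3\le f'(y)/f(y)\le Ky,\qquad |f(y)f''(y)|\le Kf'(y)^2 .
\end{equation}
There is a matrix $V$ with eigenvalues $1$ and $1\pm2^{-1/2}$ such that, for $X=(f(Y_1),f(Y_2),Y_3)$, the function $\VaR_\eps$ is non-convex for arbitrarily small values of $\eps$.

(b) Fix $0<\eps<1/2$, and use only the two maps $y$ and $y+y^3$, which belong to class (A). Then $\VaR_\eps$ is non-convex for some $V$ with $0<V\le2I$, and also for some $V$ with $V\ge I/2$.
\end{theorem}

Part (a) applies to $f(y)=\sinh(ay)$ with $a\ge3$. It also applies to the Student law with $\nu>2$ degrees of freedom, for which $f'/f\sim y/\nu$ and $ff''/f'^2\to1$. The offending portfolios depend on $\eps$, so there is no conflict with asymptotic subadditivity for a fixed pair.

\section{The curvature of the Value-at-Risk}

\subsection{Theoretical formulation}

Changing $\mu_i$ adds a linear function to $\VaR_\eps$, and changing $\chi_i$ rescales a weight. We may therefore work with the centered losses
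\[
X_u=\sum_i u_i\,\bigl(f_i(Y_i)-\E f_i(Y_i)\bigr),\qquad u\in\R^N .
\]
Fix unit vectors $w$ and $v$, and write
\[
S=X_w,\qquad T=X_v,\qquad \Prob(S>t)=\eps,\qquad L=\log(1/\eps).
\]
In case (A) we set $y_0=K/\theta_0$, so that in both cases $\theta_i(y)\le\theta_0$ for $|y|\ge y_0$.

The constants $C$, $c$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $K$ and $\kappa$. We take $\theta_0$ small in terms of these constants, and then $L$ large in terms of $K,\kappa,\theta_0,y_0$. Nothing will depend on $N$, $v$ or $w$.

Write $Y=V^{1/2}g$, where $g$ is standard Gaussian. All gradients are taken with respect to $g$, and $f_i$, $\theta_i$ and their derivatives are evaluated at $Y_i$ unless stated otherwise. The Gaussian divergence of a vector field $W$ is $\nabla^*W=g\cdot W-{\rm div}\,W$. Put
\[
\|u\|=|\nabla X_u|\asymp\Bigl(\sum_iu_i^2f_i'^2\Bigr)^{1/2},\qquad
A_u=\nabla^*\nabla X_u=\sum_iu_i\psi_i(Y_i),
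\]
where $\psi_i(y)=yf_i'(y)-f_i''(y)$. Put also
\[
\sigma=|\nabla S|,\qquad n=\nabla S/\sigma,\qquad H=(A_w+2\partial_n\sigma)/\sigma .
\]

Let $p_S$ be the density of $S$, and define
\[
\la h\ra=p_S(t)\,\E[h\mid S=t],\qquad \la h;B\ra=\la h1_B\ra .
\]
Thus $\la\sigma;B\ra$ is the Gaussian surface measure of $B\cap\{S=t\}$. The divergence theorem, which holds for every value of $t$, reads
\begin{equation}\label{div}
\la W\cdot\nabla S\ra=\E[\nabla^*W;\,S>t].
\end{equation}
The choice $W=hn/\sigma$ gives
\begin{equation}\label{trace}
\la h\ra=\E\Bigl[\frac{Hh-\partial_nh}{\sigma};\,S>t\Bigr],\qquad
-\partial_t\la h\ra=\Bigl\la\frac{Hh-\partial_nh}{\sigma}\Bigr\ra .
\end{equation}
We use the first formula for locally Lipschitz $h$, and the second for $h$ of class $C^1$. If $Z\cdot\nabla S\equiv0$, the choice $W=hZ$ gives
\begin{equation}\label{tang}
\la Z\cdot\nabla h\ra=\la h\,\nabla^*Z\ra .
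\end{equation}
For fixed $N$, all functions to which we apply these formulas grow at most exponentially in $|g|$, together with the derivatives involved. Hence there are no terms at infinity.

The density of $X$ is positive, and both it and its gradient decay faster than any power. Consequently $P(w,t)=\Prob(X_w>t)$ is of class $C^2$ for $w\ne0$, with
\[
\partial_tP=-\la1\ra<0,\qquad \partial_vP=\la T\ra,\qquad \partial_v^2P=-\partial_t\la T^2\ra .
\]
Since $\VaR_\eps$ is positively homogeneous, $w$ lies in the kernel of its Hessian. Lemma \ref{grad} below shows that $t>0$, so we can arrange $\la T\ra=0$ by adding a multiple of $w$ to $v$ and renormalizing. Implicit differentiation then gives the formula of Gouri\'eroux et al.\ [2000],
\begin{equation}\label{hess}
\partial_v^2\,\VaR_\eps(w)=-\partial_t\la T^2\ra\,/\,\la1\ra .
\end{equation}
We shall prove, for every unit vector $v$, that
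\begin{equation}\label{goal}
-\partial_t\la T^2\ra=\Bigl\la\frac{HT^2-2T\,\partial_nT}{\sigma}\Bigr\ra\ \ge\ \frac{\sqrt L}{4}\,M>0,
\qquad M=\la T^2/\sigma\ra .
\end{equation}
This gives convexity on every line that avoids the origin. On lines through the origin, convexity follows from homogeneity and $t>0$. So (\ref{goal}) implies Theorem \ref{main}.

Two facts lie behind (\ref{goal}). On almost all of the surface $S=t$, the quantity $H$, which is the Gaussian mean curvature up to a bounded term, is at least of order $\sqrt L$. Moreover, $T$ fluctuates enough along this surface to dominate the cross term.

\subsection{Distance from typical configurations}

A single random variable $R$ controls all the sums that occur. Put $C_*=e^{2K^2y_0}$.

\begin{lemma}\label{typ}
There is a $1$-Lipschitz function $R(g)\ge1$ with $\Prob(R>1+r)\le e^{-r^2/2}$ for $r\ge0$, and for each $g$ there is a set of indices $D$ with $\sum_{i\in D}(1+|Y_i|)^2\lesssim R^2$, such that for all $u\in{\rm span}(v,w)$:
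\begin{align}
&|u|\lesssim\|u\|\lesssim C_*e^{C\theta_0R}|u|,\qquad
\|\nabla^2X_u\|_{\rm op}+\|\nabla^3X_u\|_{\rm op}\lesssim\|u\|,\label{t1}\\
&X_u=\sum_{i\in D}u_if_i+O(R|u|),\qquad A_u=\sum_{i\in D}u_i\psi_i+O(R|u|),\label{t2}\\
&|X_u|+|A_u|+|\nabla A_u|\lesssim R\,\|u\| .\label{t3}
\end{align}
\end{lemma}

The proof is in Appendix A. In particular,
\begin{equation}\label{basic}
\sigma\gtrsim1,\quad |\nabla\log\sigma|\lesssim1,\quad H=A_w/\sigma+O(1),\quad |H|+|\nabla(A_w/\sigma)|\lesssim R .
\end{equation}

\subsection{The surface of equal loss}

Let $\varphi$ be the standard normal density, let $\bar\Phi$ be its tail function, and define $z$ by $\bar\Phi(z)=\eps$. For large $L$ we have $z\ge1.4\sqrt L$.

The Gaussian isoperimetric inequality [Sudakov and Tsirelson, 1974; Borell, 1975] states that if a set has measure $\bar\Phi(x)$, then its $r$-neighborhood has measure at least $\bar\Phi(x-r)$. Its infinitesimal form gives
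\begin{equation}\label{perim}
\la\sigma\ra\ge\varphi(z)\ge\eps .
\end{equation}
The same inequality limits the part of the surface on which the curvature is small.

\begin{lemma}\label{curv}
Let $B=\{S=t,\ R\le3\sqrt L,\ A_w\le\sigma\sqrt L\}$. Then $\la\sigma;B\ra\lesssim\eps\,e^{-c\sqrt L}$.
\end{lemma}

\begin{proof}
Let $g_s$ be the flow of the unit field $n$, started at $g\in B$. We have $\nabla^*n=(A_w+\partial_n\sigma)/\sigma$. By (\ref{basic}), there is $d=d(K,\kappa)>0$ such that $\nabla^*n(g_s)\le1.1\sqrt L$ for $0\le s\le2d$, and such that $\sigma$ varies by a factor at most $1.02$ over any distance $2d$. Let
\[
U=\{g_s:\ g\in B,\ d\le s\le1.05\,d\}.
\]
Since $S$ increases along the flow, the map $(g,s)\mapsto g_s$ is injective. By Liouville's formula, the Gaussian measure in these coordinates is $\exp(-\int_0^s\nabla^*n)\,ds$ times the Gaussian surface measure. Hence
\[
\Prob(U)\ge0.05\,d\;e^{-1.16\,d\sqrt L}\,\la\sigma;B\ra .
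\]
At a point $g_s\in U$ we have $S(g_s)-t\ge d\,\sigma(g_s)/1.02$. A displacement of length $0.95\,d$ lowers $S$ by at most $0.97\,d\,\sigma(g_s)$, which is smaller. So the $0.95\,d$-neighborhood of $U$ lies in $\{S>t\}$, and isoperimetry gives
\[
\Prob(U)\le\bar\Phi(z+0.95\,d)\le\eps\,e^{-0.95\,dz}\le\eps\,e^{-1.33\,d\sqrt L}.
\]
The lemma follows by comparing the two bounds.
\end{proof}

We also need the gradient of the loss to be small compared with the loss. This is the only step in which cases (A) and (B) are treated separately. The proof is in Appendix B.

\begin{lemma}\label{grad}
We have $t\gtrsim\sqrt L$. Moreover, for some $C_1=C_1(K,\kappa)$,
\[
\bigl\la1;\ R\le3\sqrt L,\ A_w>\sigma\sqrt L,\ \sigma>C_1\theta_0t\bigr\ra\lesssim\eps\,e^{-\sqrt L/2}.
\]
\end{lemma}

Define the good set
\[
\G=\{R\le3\sqrt L,\quad A_w>\sigma\sqrt L,\quad \sigma\le C_1\theta_0t\}.
\]
On $\G$ we have $H\ge\sqrt L/2$. For $0<a\le1$, apply the first formula in (\ref{trace}) to $e^{aR}$ times a Lipschitz cutoff in $R$. This gives
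\[
\la e^{aR};R>3\sqrt L\ra\lesssim\E[Re^{aR};R>3\sqrt L-1]\le\eps^2 .
\]
Together with Lemmas \ref{curv} and \ref{grad}, it yields a constant $a=a(K,\kappa)>0$ such that $\la e^{aR};\G^c\ra\le\eps e^{-a\sqrt L}$. If $\theta_0$ is small compared with $a$, Lemma \ref{typ} now shows that
\begin{equation}\label{bad}
\bigl\la\sigma+R\,(T^2+\|v\|^2);\ \G^c\bigr\ra\le\eta,\qquad \eta=\eps\,e^{-a\sqrt L/2}.
\end{equation}

\subsection{Fluctuations of a second portfolio along the surface}

To bound $M$ from below, we move along the surface in a direction that changes $T$. Such a motion is costly in the coordinates in which the surface bends strongly, so we damp these coordinates. Define
\[
b_i=\Bigl(1+\frac{\sqrt L\,|w_i|\,\theta_if_i'}{\sigma}\Bigr)^{-1},\qquad
\Gamma(u,u')=\sum_iu_iu_i'f_i'^2b_i .
\]
Since $|w_i|f_i'\lesssim\sigma$, we have $L^{-1/2}\lesssim b_i\le1$. For the rest of this section, put
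\[
\beta=\frac{\Gamma(v,w)}{\Gamma(w,w)},\qquad u=v-\beta w,\qquad \tau^2=\Gamma(u,u).
\]
These are functions of $g$, and $\tau^2\le\Gamma(v,v)\lesssim\|v\|^2$. In $X_u$ and $\|u\|$, the vector $u$ is frozen at its current value.

\begin{lemma}\label{CR}
The quantity $F=\la\tau^2/\sigma\ra$ satisfies $F\lesssim M+\eta$.
\end{lemma}

\begin{proof}
Let $\zeta=V^{-1/2}(u_if_i'b_i)_{i\le N}$, so that $\zeta\cdot\nabla Y_i=u_if_i'b_i$. Then
\[
\zeta\cdot\nabla S=\Gamma(u,w)=0,\qquad \zeta\cdot\nabla T=\tau^2,\qquad |\zeta|\lesssim\tau .
\]
By (\ref{reg}), the gradients of $\log f_i'$ and $\log b_i$ have the form $O(1)\nabla Y_i+O(1)\nabla\log\sigma$. Therefore
\[
|\nabla\beta|=\frac{\bigl|\sum_iu_iw_i\nabla(f_i'^2b_i)\bigr|}{\Gamma(w,w)}\lesssim\frac{\tau}{\Gamma(w,w)^{1/2}} .
\]
Up to the factors $V^{\pm1/2}$, the matrix $\nabla\zeta$ is a sum of three terms. The first is diagonal, with entries $O(|u_i|f_i'b_i)$. The second has rank one and comes from $\nabla\log\sigma$. The third is $-(w_if_i'b_i)_i\otimes\nabla\beta$. Each has Hilbert--Schmidt norm $O(\tau)$. Hence the tangent field $Z=\sigma^{-1/2}\zeta$, which is of class $C^2$, satisfies
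\begin{equation}\label{Zb}
|Z|^2+\|\nabla Z\|_{\rm HS}^2\lesssim\tau^2/\sigma .
\end{equation}

Let $Q=\nabla^2S(Z,Z)$. The definition of $b_i$ gives the first of the following bounds, and (\ref{t1}) and (\ref{Zb}) give the second:
\begin{equation}\label{Qb}
|Q|\le\frac K\sigma\sum_i|w_i|\theta_if_i'\,(u_if_i'b_i)^2\le\frac{K\tau^2}{\sqrt L},\qquad |\nabla Q|\lesssim\tau^2 .
\end{equation}

We use the classical Bochner identity, which follows by direct differentiation:
\[
Z\cdot\nabla(\nabla^*Z)=|Z|^2+{\rm tr}\,[(\nabla Z)^2]+\nabla^*W,\qquad W=(Z\cdot\nabla)Z .
\]
Differentiating $Z\cdot\nabla S=0$ along $Z$ gives $W\cdot\nabla S=-Q$. By (\ref{div}), $\la\nabla^*W\ra=\partial_t\la Q\ra$. Now (\ref{tang}) with $h=\nabla^*Z$, followed by (\ref{trace}), gives
\[
\la(\nabla^*Z)^2\ra=\Bigl\la|Z|^2+{\rm tr}\,[(\nabla Z)^2]-\frac{HQ-\partial_nQ}{\sigma}\Bigr\ra
\lesssim\Bigl\la\Bigl(1+\frac R{\sqrt L}\Bigr)\frac{\tau^2}\sigma\Bigr\ra\lesssim F+\eta .
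\]
Here we used (\ref{Zb}), (\ref{Qb}) and (\ref{bad}).

This is a bound on a Fisher information, and we finish as in the Cram\'er--Rao inequality. For $h=\sigma^{-1/2}T$ we have $Z\cdot\nabla h=\tau^2/\sigma+O(|T|\tau/\sigma)$. By (\ref{tang}) and the Cauchy--Schwarz inequality, $F\lesssim\sqrt{M(F+\eta)}$. Hence $F\lesssim M+\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We first work at a point of $\G\cap\{S=t\}$. Since $\theta_i/f_i'=(1+f_i^2)^{-1/2}$,
\[
\frac1{f_i'^2b_i}=\frac1{f_i'^2}+\frac{\sqrt L\,|w_i|}{\sigma\sqrt{1+f_i^2}} .
\]
This identity has two consequences. First, $|u|^2\lesssim\tau^2(1+\sqrt L/\sigma)$. Second, using $|f_i|\le K|Y_i|f_i'$,
\[
\sum_{i\in D}\frac{f_i^2}{f_i'^2b_i}\lesssim\sum_{i\in D}Y_i^2+\frac{\sqrt L}\sigma\sum_{i\in D}|w_i|f_i'\,|Y_i|\lesssim L .
\]
By (\ref{t2}) and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{Xu}
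X_u^2\lesssim L\tau^2\bigl(1+\sqrt L/\sigma\bigr).
\end{equation}
On the surface we also have the exact relation
\begin{equation}\label{beta}
\beta t=T-X_u .
\end{equation}

\emph{The error $\eta$ is negligible.} Since $1=|v|\le|u|+|\beta|$ and $t\gtrsim\sqrt L$, the preceding bounds give $1\lesssim T^2+\sqrt L\,\tau^2$. By Lemma \ref{CR},
\[
\la\sigma^{-1};\G\ra\lesssim\sqrt L\,(M+\eta).
\]
On the other hand, $\la\sigma;\G\ra\ge\eps/2$ by (\ref{perim}) and (\ref{bad}), while $\sigma\lesssim C_*e^{C\theta_0\sqrt L}$ on $\G$. For small $\theta_0$ and large $L$, it follows that $M+\eta\ge\eps e^{-a\sqrt L/4}$. Thus $M>0$, the ratio $\eta/M$ tends to zero uniformly as $L\to\infty$, and $F\lesssim M$.

\emph{The cross term is small.} We have $\partial_nT=\beta\sigma+n\cdot\nabla X_u$, and $\|u\|^2\lesssim\sqrt L\,\tau^2$. Use (\ref{Xu}) and (\ref{beta}), together with $\sqrt L\lesssim t$ and $\sigma/t\le C_1\theta_0\le1$. On $\G\cap\{S=t\}$ this gives
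\[
(\partial_nT)^2\lesssim\frac{\sigma^2}{t^2}\Bigl[T^2+L\tau^2\Bigl(1+\frac t\sigma\Bigr)\Bigr]+\sqrt L\,\tau^2
\lesssim T^2+(\theta_0L+\sqrt L)\,\tau^2 .
\]
Hence $\la|T\,\partial_nT|/\sigma;\G\ra\lesssim(\theta_0L+\sqrt L)^{1/2}M$.

Finally, $H\ge\sqrt L/2$ on $\G$, and (\ref{bad}) controls the complement. Therefore
\[
-\partial_t\la T^2\ra\ge\frac{\sqrt L}2\,(M-C\eta)-C(\theta_0L+\sqrt L)^{1/2}M-C\eta\ge\frac{\sqrt L}4\,M,
\]
provided that $\theta_0$ is small and $L$ is large. This is (\ref{goal}). \qed

\section{Portfolio optimization}

Convexity survives linear maps. The variables $X_i$ may thus be risk factors rather than traded assets.

\begin{corollary}
Let $X$ and $\eps$ be as in Theorem \ref{main}. Let the losses of any number of traded assets be $\ell=m+\Lambda X$, where the vector $m$ and the matrix $\Lambda$ are arbitrary. Write $\rho(w)$ for the Value-at-Risk of $w\cdot\ell$ at level $\eps$.
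\begin{enumerate}
\item For all $w$ and $w'$, we have $\rho(w+w')\le\rho(w)+\rho(w')$.
\item Every local minimum of $\rho$ on a convex set of portfolios is global. If the rows of $\Lambda$ are independent and the set lies in $\{\sum_iw_i=1\}$, there is at most one minimizer.
\item If $w\cdot\ell$ is not constant, then for every portfolio $v$,
\[
\E\bigl[v\cdot\ell\mid w\cdot\ell=\rho(w)\bigr]\le\rho(v).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\rho(w)=w\cdot m+\VaR_\eps(\Lambda^Tw)$ is convex and positively homogeneous. This gives the first statement and the first half of the second. Distinct portfolios of total weight one are not parallel, so uniqueness follows from the strict positivity of the Hessian. In the third statement, the left side equals $v\cdot\nabla\rho(w)$. Convexity and Euler's identity $w\cdot\nabla\rho(w)=\rho(w)$ give the inequality.
\end{proof}

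On these portfolios, the Value-at-Risk is therefore coherent in the sense of Artzner et al.\ [1999]. By the third statement, allocating capital according to marginal contributions never charges a sub-portfolio more than it would need on its own. The covariance matrix of $\ell$ may be badly conditioned, since a market factor of any strength can be put into $\Lambda$. Condition (\ref{cond}) concerns only the copula of the underlying factors.

\section{Breakdown of convexity}

\subsection{Tails beyond the lognormal: proof of Theorem \ref{fail}(a)}

The idea is to hedge a large move of a fat-tailed asset with a correlated Gaussian asset. The hedge is accurate for only one size of the move. For very fat tails, its error grows faster than the probability of the move decays.

Let $Y_1,Y_2,W$ be independent standard Gaussian variables, and put $Y_3=(Y_1-Y_2)/2+W/\sqrt2$. The matrix $V$ then has the stated eigenvalues. For a large parameter $y$, put
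\[
t=f(y),\qquad S=X_1+X_2,\qquad T=X_1-X_2-\frac{2t}y\,Y_3,\qquad \xi=\frac yt\,(S-t).
\]
In this subsection, constants may depend on $f$.

Suppose that $\VaR_\eps$ is convex for all $\eps\le\eps_0$. Exchanging $Y_1$ with $Y_2$ and changing the sign of $W$ shows that $S+sT$ and $S-sT$ have the same law. By convexity, their Value-at-Risk is at least that of $S$. Hence
\[
\Prob(S+sT>x)\ge\Prob(S>x)\qquad\text{for all } s \text{ and all } x\ge x_0,
\]
where $x_0$ is the Value-at-Risk of $S$ at level $\eps_0$.

Let $G$ be smooth, with $G'\ge0$ compactly supported in $(x_0,\infty)$. Then $\E G(S+sT)$ is minimal at $s=0$, so $\E[T^2G''(S)]\ge0$. Approximating a trapezoid by $G'$, we obtain for large $y$
\begin{equation}\label{mono}
\E[T^2;\,0\le\xi\le1]\ \ge\ \E[T^2;\,2\le\xi\le3].
\end{equation}
We show that (\ref{mono}) is false.

Let $p$ be the density of $X_1$. At $x=f(r)$,
\[
-x\,(\log p)'(x)=\frac{rf(r)}{f'(r)}+\frac{f(r)f''(r)}{f'(r)^2},
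\]
which lies between $-K$ and $r/3+K$ for large $r$. Put $J=(t/y)^3p(t)$. By (\ref{heavy}), $J\gtrsim t^2\varphi(y)/y^4$ and $t\gtrsim e^{3y}$.

Consider first the event $|X_2|\le t/y^2$, whose probability tends to one. On this event, given $(Y_2,W)$, the density of $\xi$ on $[0,3]$ is $(t/y)\,p(t)$ times a factor between $e^{-1}-o(1)$ and $1+o(1)$. For these values of $\xi$ we have $Y_1=y+o(1)$. Hence, uniformly,
\[
yT/t=\xi+Y_2-\sqrt2\,W+o(1).
\]
For fixed $\xi$, the mean square of the main term is $\xi^2+3$. The event $|X_1|\le t/y^2$ contributes the same amount, by symmetry.

In the remaining case, both $|X_1|$ and $|X_2|$ exceed $t/y^2$, and one of the two variables, say $X_1$, is at least $t/2$. By (\ref{heavy}), this forces $Y_1\ge y-1$ and $|Y_2|\ge y-\log y$. Also $T^2\lesssim t^2(1+Y_3^2)+X_2^2$. The contribution of this case is therefore at most
\[
t^2e^{-(1+o(1))y^2}+Ce^y\varphi(y)=o(J).
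\]

The integrals of $\xi^2+3$ over $[0,1]$ and $[2,3]$ are $10/3$ and $28/3$. So the left side of (\ref{mono}) is at most $2J(10/3+o(1))$, and the right side is at least $2J(28/(3e)-o(1))$. Since $28/e>10$, this is a contradiction. \qed

\subsection{Ill-conditioned matrices: proof of Theorem \ref{fail}(b)}

Let $Z$ be standard Gaussian, and let $z>0$ satisfy $\bar\Phi(z)=\eps$. We first show that the Value-at-Risk is not subadditive on the span of $Z$ and $Z^3$.

Let $q(a)$ be the Value-at-Risk of $aZ-Z^3$. The identity
\[
3z^2Z-Z^3-2z^3=-(Z-z)^2(Z+2z)
\]
shows that $3z^2Z-Z^3$ exceeds $2z^3$ with probability $\bar\Phi(2z)<\eps$. Thus $q(3z^2)=2z^3-\delta$ for some $\delta>0$. Subadditivity would give $q(a)\le az-z^3-\delta$ for all $a>3z^2$.

But for large $a$, the variable $aZ-Z^3$ exceeds this value whenever $z-\delta/(2a)\le Z\le\sqrt{a/3}$. This event has probability at least $\eps+\varphi(z)\delta/(2a)-e^{-a/6}>\eps$, which is a contradiction.

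Non-zero elements of this span have continuous and strictly increasing distribution functions. Their quantiles are therefore stable under convergence in law, and the violation persists in any market that approximates the span well enough.

For the first example, take $X_1=Y_1$ and $X_2=Y_2+Y_2^3$, with correlation close to one. Then $0<V\le2I$.

For the second, take $Y_i=(Z+W_i)/\sqrt2$ with independent standard Gaussian variables $W_i$, so that $V\ge I/2$. Give the map $y$ to half of the assets and the map $y+y^3$ to the others. As $N\to\infty$, the two sector averages converge to $Z/\sqrt2$ and $(Z^3+5Z)/2^{3/2}$. These span the required space. \qed

\section{Conclusion}

Suppose that the nonlinear covariance matrix is well conditioned and the marginals are uniformly regular and of Weibull type. Then minimizing a sufficiently high quantile of the loss is a convex problem, whatever the number of assets. This allows correlations, unequal exponents and asymmetry at the same time. For symmetric marginals, the conclusion extends to lognormal tails of small volatility, and it can fail for lognormal tails of large volatility and for power laws.

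Several questions remain.
\begin{itemize}
\item We have not evaluated $\eps_0$. The constants in the proof are crude, and it does not show that the levels used in practice are high enough.
\item The pure modified Weibull law with $c<2$, whose density is infinite at the origin, falls outside (\ref{reg}).
\item The critical lognormal volatility is known only up to a factor that depends on $\kappa$.
\item The counterexample for power laws uses correlations and a short position. It leaves open the cases of independent assets and of long portfolios.
\end{itemize}

\section*{APPENDIX A: Proof of Lemma \ref{typ}}

By (\ref{reg}), $|f_i''|\le K^2f_i'$. Hence $f_i'(y)\le e^{K^2|y|}$ and
\begin{equation}\label{growth}
|f_i(y)|+|\psi_i(y)|+|\psi_i'(y)|\lesssim(1+|y|)f_i'(y).
\end{equation}
Put $\omega(x)=e^{(2K^2+1)|x|}$. For a unit vector $e$, the variables $X_e$ and $A_e$ are centered. By the Gaussian Poincar\'e inequality, their variances are $O(1)$. Apply Markov's inequality to an orthonormal basis of ${\rm span}(v,w)$. We obtain a closed set ${\cal K}$ of probability at least $1/2$ on which
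\[
|X_u|+|A_u|+\Bigl(\sum_iu_i^2\,\omega(Y_i)^2\Bigr)^{1/2}\lesssim|u|\qquad\text{for all }u\in{\rm span}(v,w).
\]
Define $R=1+{\rm dist}(g,{\cal K})$. Its tail bound follows from isoperimetry. This is the usual way of applying isoperimetry to Gaussian functionals [Ledoux, 1996].

Let $y$ and $x$ be the values of $Y$ at $g$ and at a nearest point of ${\cal K}$. Put $h=y-x$, so that $|h|\lesssim R$, and let
\[
D=\{i:\ |y_i|>2|x_i|+2\}.
\]
For $i\in D$ we have $|h_i|\ge1+|y_i|/2$. This gives $\sum_{i\in D}(1+|y_i|)^2\lesssim R^2$.

\emph{Proof of (\ref{t1}).} The lower bound follows from $f_i'\ge1/K$. Since $|(\log f_i')'|\le K\theta_i$, we have $f_i'(y_i)\le C_*e^{K\theta_0|h_i|}f_i'(x_i)$, which gives the upper bound. In the coordinates $Y$, the second and third derivatives of $X_u$ are diagonal tensors with entries $O(|u_i|f_i')$. This gives the remaining bound.

\emph{Proof of (\ref{t2}).} Let $F_i$ stand for $f_i$ or $\psi_i$. For $i\notin D$, (\ref{growth}) gives $|F_i(y_i)-F_i(x_i)|\lesssim|h_i|\,\omega(x_i)$. For $i\in D$, we have $|F_i(x_i)|\lesssim\omega(x_i)\le|h_i|\,\omega(x_i)$. Moreover, $\sum_i|u_i||h_i|\,\omega(x_i)\lesssim R|u|$. Together with the bounds on ${\cal K}$, this proves (\ref{t2}).

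\emph{Proof of (\ref{t3}).} The bounds on $X_u$ and $A_u$ follow from (\ref{t2}), (\ref{growth}) and the Cauchy--Schwarz inequality. Finally, $|\psi_i'(y_i)|$ is $O(Rf_i'(y_i))$ for $i\in D$, and $O(\omega(x_i))$ otherwise. Hence $|\nabla A_u|\lesssim R\|u\|$. \qed

\section*{APPENDIX B: Proof of Lemma \ref{grad}}

\subsection*{Lower bound on the quantile}

Regard $S$ as a function of $Y$. By the Neyman--Pearson lemma for a Gaussian shift, $\Prob(Y+k\in E)\ge1/2$ implies $\Prob(Y\in E)\ge\bar\Phi(\sqrt\kappa\,|k|)$. Since $\bar\Phi(\sqrt L)>\eps$ for large $L$, it follows that
\begin{equation}\label{shift}
t\ge{\rm median}\ S(Y+k)\qquad\text{whenever }|k|\le\sqrt{L/\kappa}.
\end{equation}
For $k=\sqrt{L/\kappa}\;w$, we have $S(Y+k)\ge S(Y)+K^{-1}\sqrt{L/\kappa}$. Since $\E S^2\lesssim1$, this gives $t\gtrsim\sqrt L$.

\subsection*{Case (A)}

Here $|f_i''(y)|\le K^2f_i'(y)/(1+|y|)$. Thus $f_i'$ takes comparable values at arguments of the same sign and comparable size. Also, $\psi_i(y)$ has the sign of $y$ for $|y|\ge K$, and is $O(1)$ otherwise.

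Fix a point with $R\le3\sqrt L$, at which $Y=y$. Let $D_+=\{i\in D:\ w_iy_i>0\}$. Since $\sum_{i\in D}|w_i|\le|D|^{1/2}\lesssim\sqrt L$, formulas (\ref{t2}) and (\ref{growth}) give
\[
A_w\le C(\Sigma+\sqrt L),\qquad \Sigma=\sum_{i\in D_+}w_iy_if_i'(y_i).
\]
Put $k_i=c_1y_i$ for $i\in D_+$ and $k_i=0$ otherwise. We choose $c_1=c_1(K,\kappa)>0$ so that (\ref{shift}) applies.

Let $Y'$ be a fresh copy of $Y$. All the terms $w_i[f_i(Y_i'+k_i)-f_i(Y_i')]$ are non-negative. If $i\in D_+$ and $|Y_i'|\le2$, the term is at least $c\,w_iy_if_i'(y_i)$. Indeed, for $|k_i|\le8$ the derivative $f_i'$ is of order one at all the points involved. For $|k_i|>8$, it is comparable to $f_i'(y_i)$ on the far half of the segment from $Y_i'$ to $Y_i'+k_i$.

By Markov's inequality, with probability at least $3/4$ the indices with $|Y_i'|\le2$ carry half of $\Sigma$. Also $S(Y')\ge-C$ with probability at least $3/4$. Hence (\ref{shift}) gives $t\ge c\Sigma-C$, and so $A_w\le Ct$.

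If in addition $A_w>\sigma\sqrt L$, then $\sigma\le Ct/\sqrt L$. The set in Lemma \ref{grad} is therefore empty for large $L$.

\subsection*{Case (B)}

Put $\Omega=\bigl(\sum_iw_i^2(1+f_i^2)\bigr)^{1/2}$. By (\ref{reg}) and (B),
\begin{equation}\label{Om}
|\nabla\log\Omega|\lesssim1,\qquad \sigma\lesssim\theta_0\,\Omega+C_* .
\end{equation}

We first show that $\Prob(\Omega>Ct)\le C\eps$. To do so, we join $Y$ to $-Y$ by a chain of bounded length, in a discrete version of the rotation argument of Maurey and Pisier [Pisier, 1986].

Let $\lambda_l$ and $e_l$ be the eigenvalues and orthonormal eigenvectors of $V$. Define angles $\alpha_l\in(0,\pi/2]$ by $\cos\alpha_l=1-1/(\kappa\lambda_l)$. They are bounded below in terms of $\kappa$. On the unit sphere of $\R^3$, two steps of angle $\alpha_l$ can cover any angle up to $2\alpha_l$. Hence, for some even $r=r(\kappa)$, there are unit vectors $\nu_{l,0},\dots,\nu_{l,r}$ with consecutive angles $\alpha_l$ and with $\nu_{l,r}=-\nu_{l,0}$. With independent standard Gaussian vectors $G_l\in\R^3$, set
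\[
Y^{(j)}=\sum_l\sqrt{\lambda_l}\,(\nu_{l,j}\cdot G_l)\,e_l .
\]
Each $Y^{(j)}$ has the law of $Y$, and $Y^{(r)}=-Y^{(0)}$. Consecutive vectors have cross-covariance $V-I/\kappa$, which agrees with $V$ off the diagonal. Their joint law is thus unchanged when their $i$-th coordinates are exchanged.

It follows that the vector $\Delta^{(j)}$ with coordinates $w_i[f_i(Y_i^{(j)})-f_i(Y_i^{(j+1)})]$ has a law invariant under all changes of signs. By the Paley--Zygmund inequality for random signs, the sum of its coordinates has modulus at least $|\Delta^{(j)}|/2$ with conditional probability at least $3/16$.

This sum equals $S(Y^{(j)})-S(Y^{(j+1)})$. Since $S$ is symmetric, its modulus exceeds $2t$ with probability at most $4\eps$. Therefore $\Prob(|\Delta^{(j)}|>4t)\le22\eps$. Because the $f_i$ are odd,
\[
\sum_{j<r}\Delta^{(j)}=2\bigl(w_if_i(Y_i^{(0)})\bigr)_{i\le N}.
\]
Hence $\Prob(\Omega>1+2rt)\le22r\eps$, as claimed.

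By the first bound in (\ref{Om}) and isoperimetry with radius one, there is $C'=C'(K,\kappa)$ such that $\Prob(\Omega>C't)\lesssim\eps e^{-\sqrt L}$. Apply the first formula in (\ref{trace}) to a Lipschitz cutoff of $\log\Omega$. This gives
\[
\la1;\ \Omega>eC't\ra\lesssim\E[R;\ \Omega>C't]\lesssim\sqrt L\,\eps\,e^{-\sqrt L}+\eps^2 .
\]
Where $\Omega\le eC't$, the second bound in (\ref{Om}) and $t\gtrsim\sqrt L$ give $\sigma\le C_1\theta_0t$ for large $L$. This proves the lemma. \qed

\section*{REFERENCES}

\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

W. van Ackooij and J. Malick, Eventual convexity of probability constraints with elliptical distributions, Mathematical Programming 175, 1--27 (2019).

P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Coherent measures of risk, Mathematical Finance 9, 203--228 (1999).

S.G. Bobkov, Convex bodies and norms associated to convex measures, Probability Theory and Related Fields 147, 303--332 (2010).

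C. Borell, The Brunn--Minkowski inequality in Gauss space, Inventiones Mathematicae 30, 207--216 (1975).

J. Dan\'{\i}elsson, B.N. Jorgensen, G. Samorodnitsky, M. Sarma and C.G. de Vries, Fat tails, VaR and subadditivity, Journal of Econometrics 172, 283--291 (2013).

P. Embrechts, A. McNeil and D. Straumann, Correlation and dependence in risk management: properties and pitfalls, in Risk Management: Value at Risk and Beyond (Cambridge University Press, 2002).

F. Gach and S. Hochgerner, On the asymptotic shape of quantile surfaces, arXiv:2609.31345 (2026).

C. Gouri\'eroux, J.-P. Laurent and O. Scaillet, Sensitivity analysis of Values at Risk, Journal of Empirical Finance 7, 225--245 (2000).

R. Henrion and C. Strugarek, Convexity of chance constraints with independent random variables, Computational Optimization and Applications 41, 263--276 (2008).

R. Ibragimov, Portfolio diversification and value at risk under thick-tailedness, Quantitative Finance 9, 565--580 (2009).

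C.M. Lagoa, X. Li and M. Sznaier, Probabilistically constrained linear programs and risk-adjusted controller design, SIAM Journal on Optimization 15, 938--951 (2005).

M. Ledoux, Isoperimetry and Gaussian analysis, Lecture Notes in Mathematics 1648, 165--294 (Springer, 1996).

Y. Malevergne and D. Sornette, VaR-efficient portfolios for a class of super- and sub-exponentially decaying assets return distributions, Quantitative Finance 4, 17--36 (2004); arXiv:physics/0301009.

M. Meyer and S. Reisner, A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces, Geometriae Dedicata 37, 327--337 (1991).

G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Mathematics 1206, 167--241 (Springer, 1986).

D. Sornette, P. Simonetti and J.V. Andersen, ``Nonlinear'' covariance matrix and portfolio theory for non-Gaussian multivariate distributions, arXiv:cond-mat/9903203 (1999).

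V.N. Sudakov and B.S. Tsirelson, Extremal properties of half-spaces for spherically invariant measures, Zapiski Nauchnykh Seminarov LOMI 41, 14--24 (1974).

\end{document}
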